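# How Many Hops Does Message Passing Need on Regular Graphs?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinary message passing cannot separate two regular graphs of the same order and degree. Feng et al. showed that one layer of $K$-hop message passing separates all but an $o(n^{-1/2})$ fraction of the pairs of $n$-node $r$-regular graphs, provided that $3\le r<\sqrt{2\log 2n}$ and $K$ is about $(\frac12+\epsilon)\log n/\log(r-1)$. We improve the degree range, the number of hops and the failure probability. First, for either kernel, any depth, $r\ge3$ and $K\ge2$, almost all pairs are distinguished if and only if $r+K\to\infty$ and $2\log n-r^2/n\to\infty$. Two hops and one layer therefore suffice for every growing degree up to a sharp threshold at $\sqrt{2n\log n}$. Second, we give an asymptotic formula for the failure probability of one shortest-path layer. For $r=n^{o(1)}$, it shows that $(1+o(1))\sqrt{\gamma\log n/\log(r-1)}$ hops are necessary and sufficient for failure probability $n^{-\gamma}$. Third, with the original number of hops, the failure probability is at most $\exp(-n^{1/2-o(1)})$.

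## 1 Introduction

Message passing graph neural networks (GNNs) are no stronger than the 1-dimensional Weisfeiler–Leman test [2, 3]. Regular graphs are the standard inputs on which this test fails, and so they have become a common benchmark for stronger architectures.

One such architecture is **$K$-hop message passing**, in which a node aggregates separately over each of its first $K$ hops. Feng, Chen, Li, Sarkar and Zhang [1, Theorem 1] proved that one layer with the shortest path distance kernel distinguishes a $1-o(n^{-1/2})$ fraction of the pairs of $n$-node $r$-regular graphs when
$$3\le r<\sqrt{2\log 2n},\qquad K=\Big\lfloor\Big(\frac12+\epsilon\Big)\frac{\log 2n}{\log(r-1)}\Big\rfloor. \tag{1}$$
Later guarantees for richer models have the same three parameters [6, 7]. The underlying argument, due to Bollobás [10], gives each *node* its own signature. Separating two *graphs* requires much less, since it is enough for one global statistic to fluctuate.

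We obtain three results.

1) We find **the exact range of degrees and hops** in which $K$-hop message passing distinguishes almost all regular graphs (Theorem 1). It reaches degree about $\sqrt{2n\log n}$, and it is the same for both kernels and all depths.

2) We find **the optimal number of hops** for one shortest-path layer (Theorem 2 and Corollary 1). The accuracy guaranteed in [1] needs only about the square root of the number of hops in (1).

3) Under the hypotheses (1), and more generally for $r=n^{o(1)}$, we lower **the failure probability** from $o(n^{-1/2})$ to $\exp(-n^{1/2-o(1)})$ (Theorem 3).

## 2 $K$-hop message passing and its power on regular graphs

### 2.1 Notations

Graphs are simple and have node set $[n]$. As in [1], all nodes carry the same feature and edges carry none. Logarithms are natural. The degree $r$, the number of hops $K$ and the number of layers $L$ may depend on $n$. We assume that $3\le r\le n-1$ and that $nr$ is even, and limits are taken as $n\to\infty$. A *random regular graph* is uniform among the $r$-regular graphs on $[n]$.

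### 2.2 The framework

We use the two kernels of [1]. For the shortest path distance kernel, $Q^{k,\mathrm{spd}}_{v,G}$ is the set of nodes at distance exactly $k$ from $v$. For the graph diffusion kernel, $Q^{k,\mathrm{gd}}_{v,G}$ is the set of endpoints of walks of length exactly $k$ from $v$. (Removing $v$ itself from the latter sets would not affect our results.)

Fix $t\in\{\mathrm{spd},\mathrm{gd}\}$. Start from a constant color $h^0_v$ and put
$$h^l_v=\Big(h^{l-1}_v,\ \big(\{\!\{h^{l-1}_u: u\in Q^{k,t}_{v,G}\}\!\}\big)_{k=1}^K\Big).$$
The output of any $L$-layer $K$-hop GNN is a function of the multiset $\{\!\{h^L_v:v\in[n]\}\!\}$. A suitable GNN with injective component functions and readout retains this multiset [1, Appendix B].

**Definition 1.** The *failure probability* $p^t_L(n,r,K)$ is the probability that two independent random regular graphs have the same multiset $\{\!\{h^L_v:v\in[n]\}\!\}$.

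**Definition 2.** The *node configuration* of $v$ is $(|Q^{1,t}_{v,G}|,\dots,|Q^{K,t}_{v,G}|)$, as in [1]. The *profile* $\Phi^{K,t}(G)$ is the multiset of all $n$ node configurations.

The failure probability is non-increasing in $K$ and in $L$. The color $h^1_v$ carries exactly the node configuration, so
$$p^t_L(n,r,K)\le p^t_1(n,r,K)=\sum_\phi \mathbb P(\Phi^{K,t}=\phi)^2\le\max_\phi \mathbb P(\Phi^{K,t}=\phi). \tag{2}$$

### 2.3 Expressive power

With $K=1$ the failure probability is 1. Our first theorem covers every other case.

**Theorem 1.** *Let $t\in\{\mathrm{spd},\mathrm{gd}\}$, $3\le r\le n-1$, $K\ge2$ and $L\ge1$. Then $p^t_L(n,r,K)\to0$ if and only if*
$$r+K\to\infty\qquad\text{and}\qquad 2\log n-\frac{r^2}{n}\to+\infty. \tag{3}$$

For bounded degree, the number of hops may thus grow arbitrarily slowly. For growing degree, one layer with two hops succeeds whenever any $K$-hop GNN does.

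The proof is in Appendix C. Its main case is $r\to\infty$, where we show that the number of pairs of nodes within two hops takes no value with probability bounded away from zero. We use an eight-node gadget with two independent edge switches. The effect of one switch depends on the rest of the graph and could be zero. However, the effect of the first switch always changes when the second is flipped. A second moment argument shows that planting any fixed number of gadgets has a negligible effect on the law of the unlabeled graph. The Erdős–Littlewood–Offord inequality then applies.

### 2.4 Limitation

Each condition in (3) excludes one obstruction. If $r$ and $K$ are bounded, then with probability bounded away from zero neither graph has a cycle of length at most $2K$. If $r^2/n\ge2\log n-O(1)$, then with probability bounded away from zero every two nodes have a common neighbor, in both graphs. In either case all nodes share one configuration, and further layers add nothing.

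## 3 Improving the number of hops and the failure probability

This section concerns one layer with the shortest path distance kernel. We write $p(n,r,K)=p^{\mathrm{spd}}_1(n,r,K)$.

### 3.1 The optimal number of hops

Define
$$\lambda_\ell=\frac{(r-1)^\ell}{2\ell},\qquad \kappa(\lambda)=\sum_{j\ge0}\Big(\frac{e^{-\lambda}\lambda^j}{j!}\Big)^2 .$$
Thus $\kappa(\lambda)$ is the probability that two independent Poisson variables of mean $\lambda$ are equal.

**Theorem 2.** *If $r\ge3$, $K\ge2$ and $r^K\le n^{1/30}$, then*
$$p(n,r,K)=(1+o(1))\prod_{\ell=3}^{2K}\kappa(\lambda_\ell).$$
*In particular,*
$$\log\frac1{p(n,r,K)}=\Big(K^2+\frac K2-\frac32\Big)\log(r-1)+O(K\log K). \tag{4}$$

**Corollary 1.** *Let $3\le r=n^{o(1)}$ and fix $\gamma>0$. The least $K$ with $p(n,r,K)\le n^{-\gamma}$ is*
$$(1+o(1))\sqrt{\frac{\gamma\log n}{\log(r-1)}}.$$

Both statements are proved in Appendix D. The idea is that a typical profile encodes the numbers of cycles of lengths $3,\dots,2K$ and nothing else. The difficulty is that $p$ can be smaller than every power of $1/n$, while atypical graphs, in which short cycles lie close together, are only polynomially rare. These graphs cannot be discarded. We instead condition on their irregular contribution to the profile (Appendix B).

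For cubic graphs, the formula gives the following rounded limits.

| $K$ | 2 | 3 | 4 |
|---|---|---|---|
| $\lim_n p(n,3,K)$ | $0.054$ | $1.1\times10^{-3}$ | $7\times10^{-6}$ |

This explains why two hops already separated most cubic graphs in the simulations of [1, Appendix C].

### 3.2 The failure probability with logarithmically many hops

**Theorem 3.** *Let $3\le r=n^{o(1)}$, fix $\epsilon>0$, and let $K\ge\lfloor(\frac12+\epsilon)\log n/\log(r-1)\rfloor$. Then*
$$p(n,r,K)\le\max_\phi\mathbb P(\Phi^{K,\mathrm{spd}}=\phi)\le\exp\big(-n^{1/2-o(1)}\big).$$

The hypotheses include (1). The proof, in Appendix E, explores the graph from almost $\sqrt n$ roots in succession. Whatever the earlier explorations revealed, each new root has probability at least $1/2$ of producing a configuration that is absent from $\phi$.

### 3.3 Complexity and limitation

One layer aggregates over $O(n(r-1)^K)$ pairs of nodes. This bound is $O(n^{3/2+\epsilon})$ under (1), and it is $n^{1+o(1)}$ for the $K$ of Corollary 1. Our upper bounds on the failure probability also hold for every model whose output determines the profile.

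The lower bound in Corollary 1 is for one layer, and deeper networks may need fewer hops for a given accuracy. We have not optimized the constant $1/30$, and we do not claim that the exponent $1/2$ in Theorem 3 is optimal.

## 4 Related Work

**GNNs on regular graphs.** Distance Encoding [4] and Nested GNNs [5] were analyzed on sparse random regular graphs at radius about $(\frac12+\epsilon)\log n/\log(r-1)$. Feng et al. [1] obtained the corresponding theorem for $K$-hop message passing. The parameters (1), with failure probability $o(n^{-1/2})$, reappear for ESC-GNN [6] and for localized topological features [7]. Yao et al. [8] use the same degree range and essentially the same radius. Zhang et al. [9] determine which distance-regular graphs are separated by refinement with shortest path distances.

**Identifying random regular graphs.** Bollobás [10] showed that distance sequences separate the nodes of a sparse random regular graph. The level-by-level exposure in Appendix E follows his idea. Mossel and Sun [11] showed that, for fixed $r$, reconstruction from neighborhoods needs radius $(\frac12+o(1))\log n/\log(r-1)$. Isaev et al. [12] proved that, for large degree, color refinement turns any non-trivial initial coloring into a discrete one. They also combine switchings with estimates of Littlewood–Offord type. Their canonical labeling starts from triangle counts and uses several rounds, so it does not determine the power of the profile.

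**Short cycles and switchings.** The Poisson limit for short cycle counts is due to Bollobás [13] and Wormald [14]. For fixed $r$ and $K$, Theorem 2 is a short consequence of it. McKay, Wormald and Wysocka [15] and Johnson [16] allow growing degrees and lengths. Appendix B uses the cycle switching of [15], adapted to preserve the rest of the profile and to give relative errors. The three-edge switching in Appendix C is of the kind introduced by McKay and Wormald [17], and comparing a planted model with the original through a second moment is a standard method. The location $r^2/n=2\log n$ is familiar as the diameter-two threshold of binomial random graphs [18].

## 5 Conclusion

We determined exactly when $K$-hop message passing distinguishes almost all regular graphs of degree at least three. For one shortest-path layer and subpolynomial degree, we also found the optimal number of hops for every polynomial accuracy and proved a stretched-exponential bound at the radius used in earlier work. The true failure probability at that radius, and the trade-off between hops and depth, remain open.

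## Appendix A. Results used in the proofs

In probability statements, $G$ is a random regular graph. Put
$$q=r-1,\qquad \rho=r/n,\qquad \theta=r^2/n .$$
Inequalities are asserted for sufficiently large $n$. Below, $H$ is a specified labeled graph with $e(H)$ edges.

**(F1)** [19] If $r\to\infty$, $r=o(n)$ and $e(H)=O(1)$, then $\mathbb P(H\subseteq G)=(1+o(1))\rho^{e(H)}$.

**(F2)** ([20]; see [12, Claims 11 and 12].) If $r=o(n)$ and $e(H)=o(n)$, then $\mathbb P(H\subseteq G)\le(2\rho)^{e(H)}$.

**(F3)** [13, 21] Give each node $r$ half-edges and pair all half-edges uniformly. If $r=o(n^{1/3})$, the resulting multigraph is simple with probability $\exp(-(r^2-1)/4+o(1))$. Conditioned on being simple, it is distributed as $G$.

**(F4)** ([22]; see [12, Theorem 13].) If $r/\log n\to\infty$ and $r\le n/2$, then $G$ can be coupled with the binomial random graph of edge probability $0.9\rho$ so that it contains the latter with probability $1-o(1)$.

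**(F5)** [23] If at least $k\ge1$ of the real numbers $\alpha_i$ are non-zero and the $\sigma_i$ are independent uniform bits, then $\mathbb P(\sum_i\alpha_i\sigma_i=x)\le k^{-1/2}$ for every $x$.

We also use that the largest point probability of a Poisson variable with mean $\lambda\ge1$ is $O(\lambda^{-1/2})$, and that $\kappa(\lambda)=\Theta(\lambda^{-1/2})$. Both follow from Stirling's formula.

## Appendix B. Short cycles and the profile

In this appendix the kernel is arbitrary, $K\ge2$ and $r^K\le n^{1/30}$. A cycle is *short* if its length is at most $2K$. The ball $B_j(U)$ is the subgraph induced by the nodes within distance $j$ of $U$. A short cycle $C$ is *isolated* if $B_{2K}(C)$ contains no other cycle and no node of another short cycle. Let $c_\ell(G)$ count the isolated $\ell$-cycles, and put $\mathbf c(G)=(c_3(G),\dots,c_{2K}(G))$.

The *tree configuration* is the configuration of a node in the infinite $r$-regular tree. Since $n$ is given, we may identify the profile with the vector $\Phi(G)$ of multiplicities of all the other configurations. Let $g_\ell$ be the corresponding vector for the infinite connected $r$-regular graph whose only cycle has length $\ell$. We need two observations.

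- **(O1)** A node $v$ at distance more than $K$ from every short cycle has the tree configuration. Indeed, walks of length at most $K$ from $v$ use only edges with an endpoint within distance $K-1$ of $v$. If these edges did not form a tree, one of them would close a short cycle in the breadth-first search tree.
- **(O2)** The nodes within distance $K$ of an isolated $\ell$-cycle $C$ contribute exactly $g_\ell$ to $\Phi$, because their $K$-balls lie in $B_{2K}(C)$.

Define the remainder and the Poisson weights by
$$\Psi(G)=\Phi(G)-\sum_{\ell=3}^{2K}c_\ell(G)\,g_\ell,\qquad \pi(\mathbf c)=\prod_{\ell=3}^{2K}\frac{e^{-\lambda_\ell}\lambda_\ell^{c_\ell}}{c_\ell!}.$$
Put $R=4K+3$, $T=\lfloor n^{1/3}\rfloor$ and $|\mathbf c|=\sum_\ell c_\ell$. Let $\mathcal G_s$ be the set of $r$-regular graphs in which every family of node-disjoint cycles of length at most $R$ has at most $s$ members. Isolated cycles are disjoint, so $|\mathbf c(G)|\le T$ on $\mathcal G_T$.

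**Lemma 1.** *We have $\mathbb P(G\notin\mathcal G_T)\le e^{-T}$ and $\sum_{|\mathbf c|>T}\pi(\mathbf c)\le e^{-T}$. Moreover, uniformly over all $\psi$ and all $|\mathbf c|\le T$,*
$$\mathbb P(\Psi=\psi,\ \mathbf c(G)=\mathbf c,\ G\in\mathcal G_T)\le(1+o(1))\,\mathbb P(\Psi=\psi)\,\pi(\mathbf c), \tag{5}$$
$$\mathbb P(\Psi=0,\ \mathbf c(G)=\mathbf c)\ge(1-o(1))\,\pi(\mathbf c). \tag{6}$$

*Proof.* **Tail bounds.** Since $2r\le r^{5/3}$ and $R\le 5.5K$,
$$\Lambda:=\sum_{\ell=3}^R\frac{(2r)^\ell}{2\ell}\le(2r)^R\le n^{0.31}.$$
By (F2), the expected number of families of $T$ disjoint cycles of length at most $R$ is at most $\Lambda^T/T!\le e^{-T}$. Under $\pi$, the sum $|\mathbf c|$ is Poisson with mean at most $\Lambda$, so its tail obeys the same bound.

**The remainder is usually zero.** If every short cycle is isolated, their $K$-balls are disjoint, and (O1) and (O2) give $\Psi=0$. Otherwise $G$ has a connected subgraph with at least two cycles and at most $6K+1$ edges. A minimal such subgraph consists of a path on $k\le6K$ nodes and two further edges, each joining an end of the path to another of its nodes. By (F2),
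$$\mathbb P(\Psi\ne0)\le\sum_{k\le6K}k^2n^k(2\rho)^{k+1}\le\frac{(6K)^3(2r)^{6K+1}}{n}=o(1). \tag{7}$$

**A switching that preserves the remainder.** Fix $3\le\ell\le2K$ and read indices modulo $\ell$. Let $U=(u_i,v_i,w_i)_{i=1}^\ell$ be a tuple of $3\ell$ distinct nodes. Let $H$ be a graph in which the $v_i$ have degree $r-2$, the $u_i$ and $w_i$ have degree $r-1$, and all other nodes have degree $r$.

Call $(H,U)$ *clean* if, in $H$, the ball $B_{2K}(U)$ is a forest with $3\ell$ components and contains no node of a short cycle. Each component then contains exactly one node of $U$, and
$$G^-=H+\{u_iv_i,\ v_iw_i\}_{i=1}^{\ell},\qquad G^+=H+\{v_iv_{i+1},\ w_iu_{i+1}\}_{i=1}^{\ell}$$
are simple $r$-regular graphs.

Distances to the set $U$ agree in $H$, $G^-$ and $G^+$. The ball $B_{2K}(U)$ is a forest in $G^-$, and its only cycle in $G^+$ is $C=v_1\cdots v_\ell$. Any short cycle meeting $U$ lies in this ball. Hence $G^-$ has the same short cycles as $H$, and $G^+$ has one more, namely $C$, which is isolated. Every other short cycle is at distance more than $2K$ from $U$, so it is isolated in both graphs or in neither.

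A node at distance more than $K$ from $U$ has the same $K$-ball in both graphs. By (O1) and (O2), the remaining nodes contribute $0$ to $\Phi(G^-)$ and $g_\ell$ to $\Phi(G^+)$. Writing $\mathbf 1_\ell$ for the unit vector, we obtain
$$\mathbf c(G^+)=\mathbf c(G^-)+\mathbf 1_\ell,\qquad \Psi(G^+)=\Psi(G^-).$$
Each graph has at most $4K$ edges that the other lacks. So if one of them lies in $\mathcal G_s$, the other lies in $\mathcal G_{s+4K}$.

**Counting switchings.** Any $r$-regular graph $F$ equals $G^-$ for at most $(nrq)^\ell$ clean pairs, since we must choose $\ell$ oriented paths $u_iv_iw_i$. It equals $G^+$ for at most $2\ell c_\ell(F)(nr)^\ell$ clean pairs, since we must choose a rooted oriented isolated cycle and $\ell$ oriented edges $w_iu_{i+1}$. We claim that both bounds are attained up to a factor $1-n^{-1/2}$ when $F\in\mathcal G_s$ and $s\le9KT$.

Call a node *free* if its ball of radius $2K+1$ is a tree containing no node of a short cycle. A maximal family of disjoint cycles of length at most $R$ covers at most $sR$ nodes and meets every such cycle. Every non-free node is within distance $3K+1$ of this family. So there are at most $2sRr^{3K+1}\le n^{7/15+o(1)}$ non-free nodes. Also, a ball of radius $R$ around a node has at most $2r^R\le2n^{1/5}$ nodes.

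A choice of paths is clean if the $v_i$ are free and have pairwise distances greater than $R$. A choice of a cycle $C$ and edges is clean if the $w_i$ are free and have distance greater than $R$ from each other and from $C$. In each case the balls of radius $2K+1$ around these free nodes, together with $B_{2K}(C)$ in the second case, are disjoint and have no edges between them. Deleting the chosen edges therefore leaves the nodes of $U$ in distinct trees. The proportion of choices violating these conditions is at most $n^{-8/15+o(1)}\le n^{-1/2}$. This proves the claim.

Let $N_s(\psi,\mathbf c)$ count the graphs in $\mathcal G_s$ with remainder $\psi$ and cycle vector $\mathbf c$. Observe that
$$\frac{\pi(\mathbf c+\mathbf 1_\ell)}{\pi(\mathbf c)}=\frac{(nrq)^\ell}{2\ell(c_\ell+1)(nr)^\ell}.$$
Double counting clean pairs, in either direction, now gives
$$(1-n^{-1/2})\frac{N_s(\psi,\mathbf c)}{\pi(\mathbf c)}\le\frac{N_{s+4K}(\psi,\mathbf c')}{\pi(\mathbf c')}$$
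whenever $s\le9KT$ and the non-negative vectors $\mathbf c,\mathbf c'$ differ by a unit vector.

Any two vectors with $|\mathbf c|,|\mathbf c'|\le T$ are joined through $\mathbf 0$ by at most $2T$ unit steps. Starting from $s=T$ keeps $s\le9KT$ throughout, and $Tn^{-1/2}\to0$. Hence, uniformly,
$$\pi(\mathbf c')\,\mathbb P(\Psi=\psi,\mathbf c(G)=\mathbf c,G\in\mathcal G_T)\le(1+o(1))\,\pi(\mathbf c)\,\mathbb P(\Psi=\psi,\mathbf c(G)=\mathbf c').$$
Summing over $\mathbf c'$ gives (5). Taking $\psi=0$, summing over $\mathbf c$ and using (7) gives (6). ∎

## Appendix C. Proof of Theorem 1

We must show that (3) is necessary and sufficient for $p^t_L\to0$. We begin with an estimate for common neighbors that keeps a small relative error even for very unlikely events.

### C.1 Pairs without common neighbors

Let $S\subseteq[n]$, let $H$ be a graph on $S$, and let $M$ be a set of unordered pairs from $S$. Write $E(S,H,M)$ for the event that $G[S]=H$ and no pair in $M$ has a common neighbor outside $S$.

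**Lemma 2.** *If $r\to\infty$, $\theta\le3\log n$ and $s=|S|$ is fixed, then*
$$\mathbb P(E(S,H,M))=(1+o(1))\,\rho^{e(H)}e^{-|M|\theta}.$$

*Proof.* By (F1) and a union bound over additional edges, $\mathbb P(G[S]=H)=(1+o(1))\rho^{e(H)}$. Let $Y$ count the nodes outside $S$ with at least two neighbors in $S$. Again by (F1), $\mathbb E[Y\mid G[S]=H]=O(\theta)$. This settles the case $r\le n^{1/3}$, in which $\theta\to0$.

Assume $r>n^{1/3}$ and put $J=\lceil\log^2n\rceil$. By (F2),
$$\mathbb P(Y\ge J)\le\binom nJ(4s^2\rho^2)^J\le(4es^2\theta/J)^J\le e^{-J}, \tag{8}$$
which is smaller than every power of $1/n$.

We use the following switching. Take an edge $uw$ with $u\in S$ and $w\notin S$. Choose oriented edges $xx'$ and $yy'$ such that:

- $w,x,x',y,y'$ are distinct and lie outside $S$;
- $x$ has no neighbor in $S$;
- $wy$ and $x'y'$ are non-edges.

Replace $uw,xx',yy'$ by $ux,wy,x'y'$. For given $u,w$ there are $(nr-O(r^2))^2$ choices. The switching preserves all degrees and $G[S]$. It gives no pair in $S$ a new common neighbor.

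Let $\mathcal E$ be the set of graphs in $E(S,H,M)$ with $Y\le J$. Let $\mathcal E_3\subseteq\mathcal E$ consist of those in which some outside node $w$ has at least three neighbors in $S$. Switching at such a $w$ gives a graph in $\mathcal E$ in which $w$ still has at least two neighbors in $S$. Each graph in $\mathcal E$ arises in at most $s\cdot J\cdot r\cdot r\cdot nr$ ways, by choosing $u,w,x,y$ and $x'y'$. Therefore
$$|\mathcal E_3|=O(J\rho)|\mathcal E|=o(|\mathcal E|). \tag{9}$$

Let $\mathbf j=(j_f)$ be a vector indexed by the pairs $f$ from $S$, with $|\mathbf j|\le J$. Let $\mathcal C_{\mathbf j}$ be the set of $r$-regular graphs in which $G[S]=H$, no outside node has three neighbors in $S$, and each pair $f$ has exactly $j_f$ common neighbors outside $S$.

Fix $f=\{u,v\}$ with $j_f\ge1$. Switching at $uw$, where $w$ is an outside common neighbor of $u$ and $v$, leads from $\mathcal C_{\mathbf j}$ to $\mathcal C_{\mathbf j-\mathbf 1_f}$. Each graph admits $j_f(nr-O(r^2))^2$ such switchings.

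To reverse one, choose $w$ whose only neighbor in $S$ is $v$, and $x$ whose only neighbor in $S$ is $u$. Then choose a neighbor $y$ of $w$, and an oriented edge $x'y'$ for which $xx'$ and $yy'$ are non-edges. All five nodes must be distinct and outside $S$. There are $(r-O(J))^3(nr-O(r^2))$ choices. Hence
$$|\mathcal C_{\mathbf j}|=\frac{\theta}{j_f}\big(1+O(J/r+\rho)\big)\,|\mathcal C_{\mathbf j-\mathbf 1_f}|.$$
Since $J(J/r+\rho)\to0$, iteration gives $|\mathcal C_{\mathbf j}|=(1+o(1))|\mathcal C_{\mathbf 0}|\prod_f\theta^{j_f}/j_f!$, uniformly in $\mathbf j$.

Sum over the vectors that vanish on $M$. Using (8), (9) and $\theta=o(J)$, we get
$$\mathbb P(E(S,H,M))=(1+o(1))\,\mathbb P(\mathcal C_{\mathbf 0})\,e^{(\binom s2-|M|)\theta}+O(e^{-J}).$$
The case $M=\emptyset$ shows that $\mathbb P(\mathcal C_{\mathbf 0})e^{\binom s2\theta}=(1+o(1))\rho^{e(H)}$. Finally, $\rho^{e(H)}e^{-|M|\theta}\ge n^{-O(1)}$, so the additive error is negligible. ∎

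### C.2 Two hops suffice for growing degree

Let $X^{\mathrm{gd}}$ count the unordered pairs of distinct nodes with no common neighbor. Let $X^{\mathrm{spd}}$ count those that are also non-adjacent. Given $n$ and $r$, the number $X^t$ is determined by $\sum_v|Q^{2,t}_{v,G}|$, and hence by $\Phi^{2,t}$.

**Lemma 3.** *If $r\to\infty$ and $n^2e^{-\theta}\to\infty$, then $\max_x\mathbb P(X^t=x)\to0$ for both kernels.*

*Proof.* **The gadget.** A gadget has nodes $a_1,\dots,a_4,b_1,\dots,b_4$, a state $(\sigma,\tau)\in\{0,1\}^2$, and six edges:

- $a_1b_1$ and $a_2b_2$, in every state;
- $a_1a_2,\ a_3a_4$ if $\sigma=1$, and $a_1a_3,\ a_2a_4$ if $\sigma=0$;
- $b_1b_2,\ b_3b_4$ if $\tau=1$, and $b_1b_3,\ b_2b_4$ if $\tau=0$.

Its *marked pair* is $\{a_1,b_2\}$, which is never an edge. The gadget has no triangle. Its degrees are at most two and do not depend on the state.

Fix $m$ and place $m$ disjoint gadgets on $S=[8m]$. For a state vector $\xi=(\sigma_i,\tau_i)_{i\le m}$, let $H_\xi$ be their union. Let $M$ be the set of marked pairs, and put $E_\xi=E(S,H_\xi,M)$.

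**Planting the gadgets.** Fix $\xi$. Let $Z$ count the injections $\iota:S\to[n]$ for which $E(\iota S,\iota H_\xi,\iota M)$ holds. By Lemma 2,
$$\mu:=\mathbb EZ=(1+o(1))\,n^{8m}\rho^{6m}e^{-m\theta}.$$
For non-empty $I\subseteq S$, put
$$W(I)=n^{|I|}\rho^{e(H_\xi[I])}e^{-f(I)\theta},$$
where $f(I)$ counts the marked pairs inside $I$.

We claim that $W(I)\to\infty$. Since $W$ factors over the gadgets, we may assume that $I$ lies in one gadget. Then $e(H_\xi[I])\le|I|$, so $n^{|I|}\rho^{e(H_\xi[I])}\ge r^{|I|}$. This suffices if $f(I)=0$ or $\theta\le1$. Otherwise $I$ contains the marked pair and $r^2>n$. In that case $n^{|I|}\rho^{e(H_\xi[I])}$ is at least $n^2$, $nr^2$ or $r^4$, according as $|I|=2$, $|I|=3$ or $|I|\ge4$. Each of these is at least $n^2$, so $W(I)\ge n^2e^{-\theta}\to\infty$.

Suppose the events for $\iota$ and $\iota'$ both hold. Then $E(\iota S\cup\iota'S,H',\iota M\cup\iota'M)$ holds for some $H'\supseteq\iota H_\xi\cup\iota'H_\xi$. Summing Lemma 2 over $H'$ bounds the joint probability by
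$$(1+o(1))\,\rho^{e(\iota H_\xi\cup\iota'H_\xi)}e^{-|\iota M\cup\iota'M|\theta}.$$
Pairs of injections with disjoint images thus contribute at most $(1+o(1))\mu^2$ to $\mathbb EZ^2$. Pairs with $\iota^{-1}(\iota'S)=I\neq\emptyset$ contribute $O(\mu^2/W(I))$. Hence $\operatorname{Var}Z=o(\mu^2)$.

The statistic $X^t$ is invariant under relabeling, so $\mathbb P(X^t=x\mid E_\xi)=\mathbb E[Z\,1_{\{X^t=x\}}]/\mu$. It follows that
$$\sup_x\big|\mathbb P(X^t=x\mid E_\xi)-\mathbb P(X^t=x)\big|\le\mathbb E|Z/\mu-1|=o(1). \tag{10}$$

**Varying the states.** Delete the edges inside $S$ from $G$. Conditioned on $E_\xi$, the resulting graph $F$ is uniform on a set that does not depend on $\xi$, because all $H_\xi$ have the same degrees. Fix $F$ in this set and regard $X^t(F\cup H_\xi)$ as a function of $\xi$.

Whether a pair is counted depends only on the neighborhoods of its two nodes. The neighborhood of a node outside $S$ is constant. In gadget $i$, the neighborhood of an $a$-node depends only on $\sigma_i$, and that of a $b$-node only on $\tau_i$. Two nodes in different gadgets are never adjacent and have no common neighbor in $S$, so their contribution is constant.

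Only a pair $\{a_j,b_k\}$ within one gadget can therefore depend on two bits. Its adjacency is constant. A common neighbor in $S$ must be $a_k$, with $k\le2$ and $j\ne k$, or $b_j$, with $j\le2$ and $j\neq k$. The first possibility depends only on $\sigma_i$, and the second only on $\tau_i$. So both bits matter only when $\{j,k\}=\{1,2\}$. Each of these two pairs contributes $(1-\sigma_i)(1-\tau_i)$ if it has no common neighbor outside $S$, and $0$ otherwise. The marked pair has no such neighbor. Hence
$$X^t(F\cup H_\xi)=x_0+\sum_{i=1}^m\big(\alpha_i\sigma_i+\beta_i\tau_i+\nu_i(1-\sigma_i)(1-\tau_i)\big),\qquad \nu_i\in\{1,2\},$$
with coefficients that do not depend on $\xi$.

Now choose $\xi$ uniformly. Given the $\tau_i$, the coefficient of $\sigma_i$ is $\alpha_i-\nu_i(1-\tau_i)$, which is non-zero for at least one value of $\tau_i$. By Chebyshev's inequality, at least $m/4$ coefficients are non-zero, except with probability at most $4/m$. By (F5), every value of $X^t(F\cup H_\xi)$ has probability at most $4/m+2/\sqrt m\le6/\sqrt m$.

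Averaging over $F$ and applying (10) to each of the $4^m$ states gives
$$\limsup_{n}\ \max_x\mathbb P(X^t=x)\le6/\sqrt m .$$
Since $m$ is arbitrary, the lemma follows. ∎

### C.3 Sufficiency

Assume (3). By passing to subsequences, it is enough to treat $r\to\infty$ and constant $r$. The first case follows from Lemma 3 and (2).

If $r$ is constant, then $K\to\infty$. Fix $K_0\ge2$ and apply Appendix B with $K_0$ hops. For both kernels, $g_{2K_0}\ne0$. Indeed, in the infinite graph with a single cycle of length $2K_0$, a node on the cycle has one fewer $K_0$-th hop neighbor than a node of the tree. For the diffusion kernel this uses bipartiteness: the $K_0$-th hop consists of the nodes at distances $K_0,K_0-2,\dots$.

Given $\psi$, $\phi$ and $c_3,\dots,c_{2K_0-1}$, at most one value of $c_{2K_0}$ therefore solves $\psi+\sum_\ell c_\ell g_\ell=\phi$. By Lemma 1,
$$\limsup_n\ \max_\phi\mathbb P(\Phi^{K_0,t}=\phi)=O(\lambda_{2K_0}^{-1/2}),$$
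with an absolute implied constant. Use (2) and monotonicity in $K$, and let $K_0\to\infty$.

### C.4 Necessity

If all nodes of two graphs share one configuration, then by induction they share one color at every layer. We show that, when (3) fails, this happens with probability bounded away from zero along a subsequence.

If $r+K\not\to\infty$, pass to a subsequence on which $r$ and $K$ are constant. By (6), every node has the tree configuration with probability at least $(1-o(1))\pi(\mathbf 0)$. Hence $\liminf p^t_L\ge\pi(\mathbf 0)^2>0$ along this subsequence.

Suppose instead that $2\log n-\theta\not\to+\infty$, and write $X=X^{\mathrm{gd}}$. When $X=0$, every node has configuration $(r,n-1-r,0,\dots,0)$ for the shortest path kernel and $(r,n,\dots,n)$ for the diffusion kernel. Thus $p^t_L\ge\mathbb P(X=0)^2$. Along a subsequence, one of the following cases holds.

*Case 1: $r>n/2$.* Any two neighborhoods intersect, so $X=0$.

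*Case 2: $r\le n/2$ and $\theta>3\log n$.* By (F4),
$$\mathbb P(X>0)\le o(1)+n^2(1-0.81\rho^2)^{n-2}=o(1).$$

*Case 3: $\theta\le3\log n$ and $n^2e^{-\theta}/2\to\zeta\in[0,\infty)$.* Fix $k$. By Lemma 2, any $k$ distinct pairs are all counted by $X$ with probability $(1+o(1))e^{-k\theta}$. Here the empty graph on their union gives the lower bound, and the sum over all graphs on their union gives the upper bound. There are $(1+o(1))(n^2/2)^k$ ordered choices of the pairs, so the $k$-th factorial moment of $X$ tends to $\zeta^k$. Hence $\mathbb P(X=0)\to e^{-\zeta}>0$.

In each case $p^t_L\not\to0$. This completes the proof of Theorem 1. ∎

## Appendix D. Proof of Theorem 2 and Corollary 1

We use Appendix B with the shortest path distance kernel. Since $\|\pi\|_2^2=\prod_\ell\kappa(\lambda_\ell)$, the first assertion of Theorem 2 is that $p=(1+o(1))\|\pi\|_2^2$.

**The vectors $g_3,\dots,g_{2K}$ are linearly independent.** In the infinite graph defining $g_\ell$, consider a node at distance $j$ from the cycle. Its hop counts first differ from those of the tree at hop $k=j+\lceil\ell/2\rceil$. The deficit there is $d=1$ for even $\ell$ and $d=2$ for odd $\ell$. If $k\le K$, the configuration thus determines the index $2k+1-d=\ell+2j$. So $g_\ell$ is supported on configurations of index at least $\ell$, and the cycle nodes give it a non-zero entry of index exactly $\ell$. This triangular structure proves independence.

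It follows that $\mathbf c\mapsto\psi+\sum_\ell c_\ell g_\ell$ is injective for every $\psi$.

**Upper bound.** By (2), $\sqrt p$ is the Euclidean norm of the law of $\Phi$. Split this law into the part outside $\mathcal G_T$ and the parts inside $\mathcal G_T$ with $\Psi=\psi$. Injectivity, (5) and the triangle inequality give
$$\sqrt p\le e^{-T}+(1+o(1))\sum_\psi\mathbb P(\Psi=\psi)\,\|\pi\|_2=e^{-T}+(1+o(1))\|\pi\|_2 .$$

**Lower bound.** Injectivity for $\psi=0$ and (6) give
$$p\ge(1-o(1))\sum_{|\mathbf c|\le T}\pi(\mathbf c)^2\ge(1-o(1))\big(\|\pi\|_2^2-e^{-T}\big).$$

Every $\lambda_\ell$ is at least 1, so $\kappa(\lambda_\ell)=\Theta(\lambda_\ell^{-1/2})$ and
$$-\log\|\pi\|_2^2=\sum_{\ell=3}^{2K}\Big(\frac\ell2\log q+O(\log\ell)\Big)=\Big(K^2+\frac K2-\frac32\Big)\log q+O(K\log K).$$
This is $O(\log^2n)=o(T)$, so the terms $e^{-T}$ are negligible. Both assertions of Theorem 2 follow. ∎

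**Proof of Corollary 1.** Fix $0<\delta<1$ and let $K_\pm=\lceil(1\pm\delta)\sqrt{\gamma\log n/\log q}\,\rceil$. Since $r=n^{o(1)}$, we have $K_\pm\to\infty$ and $K_\pm\log r=o(\log n)$. Thus (4) applies and gives $p(n,r,K_\pm)=n^{-(1\pm\delta)^2\gamma+o(1)}$. By monotonicity, the least admissible $K$ lies in $(K_-,K_+]$ for large $n$. Let $\delta\to0$. ∎

## Appendix E. Proof of Theorem 3

We must bound the probability of an arbitrary profile by $\exp(-n^{1/2-o(1)})$. Fix $0<\eta<\min(\epsilon,1/10)$ and put
$$k_0=\Big\lfloor\Big(\frac12+\eta\Big)\frac{\log n}{\log q}\Big\rfloor,\qquad J=\lceil4/\eta\rceil,\qquad m=\lfloor n^{1/2-2\eta}\rfloor .$$
The $K$-hop profile determines the $k_0$-hop profile, so we may assume $K=k_0$. Since $r=n^{o(1)}$, we have $k_0\to\infty$, and $q^k=n^{1/2+\eta-o(1)}$ for $k_0-J<k\le k_0$. Fix a profile $\phi$. It contains at most $n$ distinct configurations.

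**Exploration.** Work in the pairing model of (F3). A node is *touched* if it has been chosen as a root or if one of its half-edges has been paired. We perform $m$ searches, each rooted at the least untouched node.

A search has stages $k=1,\dots,k_0$. At the start of stage $k$, the *frontier* consists of the unpaired half-edges at nodes of distance $k-1$ from the root. Let $z_k$ be its size. During the stage we reveal the partners of these half-edges one at a time. Distances take account of all revealed edges, including those from earlier searches. After stage $k$, the set $Q^k$ of nodes at distance $k$ from the root is therefore known.

We have $z_1=r$ and $z_k\le rq^{k-1}$. One search reveals at most $3q^{k_0}$ pairs, and all searches together reveal at most $3n^{1-\eta}$. At every step, the conditional probability that the revealed partner lies at a touched node is thus at most $\beta=7n^{-\eta}$. Call such a step *stale*.

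The following estimates for one search hold uniformly, conditioned on any outcome of the earlier searches.

**Growth.** Let $s_k$ be the number of stale steps in stage $k$. A stale step uses at most two frontier half-edges, so at least $z_k-2s_k$ steps reach untouched nodes. Each such node lies in $Q^k$ and brings $q$ unpaired half-edges. Each stale step uses at most one of these. Hence
$$z_{k+1}\ge q(z_k-2s_k)-s_k\ge q(z_k-3s_k).$$
By Markov's inequality, $s_k\le\sqrt\beta\,z_k$ except with conditional probability at most $\sqrt\beta$. Since $k_0\sqrt\beta\to0$, with probability $1-o(1)$ we have
$$z_k\ge q^k/2\qquad\text{for all }k\le k_0. \tag{11}$$

**One stage.** Let $k_0-J<k\le k_0$, and condition on any history up to the start of stage $k$ with $z_k\ge q^k/2$. We claim that
$$\max_x\mathbb P(|Q^k|=x\mid\text{history})\le n^{-\eta/2}. \tag{12}$$

There are $N=(1-o(1))nr$ unpaired half-edges outside the frontier. Let $Y$ be the set of those that get paired with the frontier, and let $y=|Y|$. The expected number of frontier half-edges paired inside the frontier is at most $z_k^2/N$. So $y\ge z_k/2$, except with probability at most $2z_k/N\le n^{-\eta}$. Condition on such a value of $y$. Then $y=n^{1/2+\eta+o(1)}$, and by symmetry $Y$ is a uniform $y$-subset of the $N$ half-edges.

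Group the nodes that were untouched at the start of the stage into $(\frac12-o(1))n$ disjoint couples, independently of $Y$. Let $D$ count the couples with exactly two of their $2r$ half-edges in $Y$. For $i\in\{1,2\}$, the probability that $i$ specified couples are all counted is
$$\binom{2r}2^{i}\,\frac{\binom{N-2ri}{y-2i}}{\binom Ny}=\left(\binom{2r}2\frac{y^2}{N^2}\right)^{i}\Big(1+O\Big(\frac1y+\frac{ry}N\Big)\Big).$$
Thus $\mathbb ED=\Theta(y^2/n)=n^{2\eta+o(1)}$. By Chebyshev's inequality,
$$\mathbb P(D<\mathbb ED/2)\le\frac4{\mathbb ED}+O\Big(\frac1y+\frac{ry}N\Big)\le n^{-\eta}.$$

Condition further on which couples are counted and on the part of $Y$ outside these couples. The two half-edges in each counted couple are then uniform, independently across couples. They lie at different nodes with probability $r/(2r-1)\in[\frac12,\frac35]$. A previously untouched node belongs to $Q^k$ exactly when it has a half-edge in $Y$. Therefore $|Q^k|$ is a constant plus a $\mathrm{Bin}(D,r/(2r-1))$ variable. When $D\ge\mathbb ED/2$, its point probabilities are $O(D^{-1/2})\le n^{-\eta+o(1)}$. Adding the two exceptional probabilities proves (12).

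**Combining the stages and the searches.** Apply (12) successively to the last $J$ stages. For any fixed configuration, the probability that (11) holds and the root has that configuration is at most $n^{-J\eta/2}\le n^{-2}$. Conditioned on all earlier searches, the configuration of the root thus belongs to $\phi$ with probability at most $o(1)+n\cdot n^{-2}\le\frac12$.

The profile can equal $\phi$ only if this happens for all $m$ roots, which has probability at most $2^{-m}$ in the pairing model. By (F3) and $r^2=n^{o(1)}$, a random regular graph satisfies
$$\mathbb P(\Phi^{k_0,\mathrm{spd}}=\phi)\le e^{r^2}2^{-m}\le\exp(-n^{1/2-3\eta}),$$
uniformly in $\phi$. Since $\eta$ can be arbitrarily small, Theorem 3 follows from (2). ∎
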